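# Exact and robust observers for analytic ODE systems with unknown bounded disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider time-invariant real analytic ODE systems with unknown measurable disturbances, which range in a known compact semialgebraic set and generate convex velocity sets. We prove that semiglobal sliding-mode observers with arbitrarily short settling time exist if and only if distinct solutions have distinct outputs on every time interval. These observers are finite-dimensional and time-invariant. They are exact after a prescribed time while the disturbance keeps acting, and their error is Hölder continuous in small measurement noise of unknown size. No relative degree, normal form or rank condition is assumed. Global observers of the same kind, exact also along unbounded solutions, exist if and only if the state depends continuously on the output with respect to convergence in measure. A class of contracting asymptotic symmetries leads from the first condition to the second. These are existence results: the observer order is exponential in the state dimension.

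## I. Introduction

State estimation in the presence of unknown disturbances has two standard tools. High-gain observers (HGOs) make the error arbitrarily small. Sliding-mode observers (SLOs) make it zero in finite time. The model result is Levant's differentiator [2], which is time-invariant, is exact on a disturbed integrator chain, and has an error bounded by a power of the noise level, without knowing that level. Optimal differentiators of every order are now available [3].

For linear systems the relevant property is strong observability [4], under which exact SLOs exist [5]. The nonlinear designs known to us need more structure: a vector relative degree [6], a triangular form [7], or a successful iterative construction of auxiliary outputs [8]. The general algorithm of [9] decides a local form of unknown input observability. For unbounded solutions, the global observers of [10] rely on a norm estimator.

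Battilotti [1] builds semiglobal and global observers from symmetries which contract the state and transform the time scale. With asymptotic symmetries he matches the disturbance insensitivity of HGOs, but not the exactness of SLOs. He notes that SLOs, in turn, do not apply to his examples with unbounded solutions, and he suggests combining the two approaches. This raises the question answered here for analytic systems: *which systems have an observer with the exactness and robustness of an SLO, and when can it be global?*

Our contributions are the following:

- In Section III we replace the single time scale of [1] by $2n$ nested ones. For strongly observable systems this gives a nonlinear Landau–Kolmogorov inequality which uses $4^n$ output samples (Theorem 1). Hölder stability from uniqueness is known for finite-dimensional analytic inverse problems [11]. Here the unknown includes a measurable function.
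- In Section IV we define global strong observability and obtain it from contracting asymptotic symmetries (Proposition 2).
- In Section V we prove the main results. Strong observability is necessary and sufficient for semiglobal SLOs (Theorem 2), and its global version is necessary and sufficient for global SLOs (Theorem 3). Neither a symmetry nor a norm estimator is assumed.

Several ingredients are classical. Subanalytic geometry was used to handle measurable inputs in [12], and our recursion on sets is a variant of the zero dynamics algorithm [13]. The estimate moves by the extremal aiming rule of [14], used for dynamic inversion in [15]. The gain law is a form of the discrepancy principle [16], and samples are held by clocked ODEs as in [17].

We consider systems

$$\dot x=F(x,d),\qquad y=H(x),\tag{1}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and an unknown measurable disturbance $d(t)\in D\subset\mathbb R^m$. Forward completeness is not required. The following holds throughout.

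**Assumption A.** $F$ and $H$ are real analytic, $D$ is nonempty, compact and semialgebraic, and $\mathcal F(x):=F(x,D)$ is convex for each $x$. ◀

Convexity holds, for instance, when $F$ is affine in $d$ and $D$ is convex.

## II. Notation

▶ (*Sets and norms.*) $|\cdot|$ is the Euclidean norm, $B_R$ is the closed ball of radius $R$ at the origin, and $s_+=\max\{s,0\}$. $\|\theta\|$ is the distance from $\theta$ to $\mathbb Z$. $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. Constants $C$ may change from line to line.

▶ (*Solutions.*) An *$\eta$-solution* is an absolutely continuous curve with $\dot x\in\mathcal F(x)+B_\eta$ almost everywhere (a.e.). By Filippov's lemma, $0$-solutions are the solutions of (1). A *measurement with noise $\nu$* is a measurable $\tilde y$ with $|\tilde y-H(x)|\le\nu$ a.e.

▶ (*Convergence theorem* [18].) Let $G$ be upper semicontinuous with compact convex values, and let $\dot w_j\in G(w_j,u_j)+B_{\eta_j}$ on a compact interval. If $w_j\to w$ uniformly, $u_j\to u$ boundedly in measure and $\eta_j\to0$, then $\dot w\in G(w,u)$.

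▶ (*Subanalytic sets* [19], [20].) "Subanalytic" means globally subanalytic. This class contains $D$ and the graphs of analytic maps restricted to balls. It is stable under Boolean operations, products, closures and projections. We use three facts.

- (S1) A subanalytic family of nonempty sets has a subanalytic selection.
- (S2) Given finitely many subanalytic sets and maps, there is a finite partition into $C^1$ submanifolds $S$ (strata), compatible with the sets, on which the maps are $C^1$. Moreover $\dim(\overline S\setminus S)<\dim S$.
- (S3) (Łojasiewicz.) If $f,g$ are continuous and subanalytic on a compact set, and $f=0$ implies $g=0$, then $|g|\le C|f|^\alpha$ for some $\alpha\in(0,1]$.

## III. Prolongations and time scales

### A. Strong observability

**Definition 1.** System (1) is *strongly observable* if any two solutions with the same output on a nondegenerate interval coincide on that interval. Their disturbances may differ. ◀

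**Example 1** (*Integrator chains*). The system

$$\dot x_i=x_{i+1}\ (i<n),\qquad \dot x_n=\varphi(x,d),\qquad y=x_1\tag{2}$$

is strongly observable. The running examples of [1] have this form, with $n=2$ and $\varphi=x_2^2+d$ or $\varphi=x_2x_1^k+(1+x_1^2)d$.

**Example 2** (*Unknown time scale*). Let $\dot x=d\,(1,x_3,x_4,\varphi(x))$, $y=(x_1,x_2)$ and $D=[1,2]$. Since $x_3=\dot y_2/\dot y_1$ and $x_4=\dot x_3/\dot y_1$ a.e., the system is strongly observable. Both outputs are merely Lipschitz, so the differentiator of [2] does not apply to them.

**Example 3** (*Singularities*). The system $\dot x=d$, $y=x^2$ is strongly observable for $D=[1,2]$, because $x$ and $-x$ cannot both increase. It is not strongly observable for $D=[-1,1]$.

### B. Prolongation of sets

Fix $R>0$. Let $M\ge1$ bound $|F|$ on $B_R\times D$, and let $L\ge1$ be a Lipschitz constant on $B_R$ of $H$ and of all $F(\cdot,d)$. For $q=(x,\bar x)\in B_R\times B_R$ put $\mathbf F(q)=\mathcal F(x)\times\mathcal F(\bar x)$. Let $\Delta$ be the diagonal of $B_R\times B_R$, and define

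$$\begin{aligned}
Z_0&=\{q:H(x)=H(\bar x)\},\\
E_j&=\text{closure of }\{(q,\tau,v):0<\tau\le1,\ |v|\le4M,\ q\in Z_j,\ q-\tau v\in Z_j\},\\
Z_{j+1}&=\Delta\cup\{q:(q,0,v)\in E_j\text{ for some }v\in\mathbf F(q)\}.
\end{aligned}$$

A pair off the diagonal survives a step when one of its admissible velocities is a limit of secants of $Z_j$. The sets $Z_j$ are compact, subanalytic and decreasing.

**Proposition 1.** If (1) is strongly observable, then $Z_{2n}=\Delta$. ◀

All proofs are in the Appendix.

### C. Nested time scales

Each prolongation will be carried out by a difference quotient on its own time scale. Put $k=2n$. For an integer $b\ge3$ and $0<\rho<1$, let

$$\tau_j(\rho)=\rho^{3b^j}\quad(0\le j\le k),\qquad \varepsilon(\rho)=\rho^\ell,\qquad \ell=3b^{k+1}.\tag{3}$$

With $\rho=e^{-\mathfrak p}$, this is an orbit of a one-parameter group which dilates each time scale with a different weight.

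**Definition 2.** A *$\rho$-cube* is a family of times $t_c$, $c\in\{0,1\}^k$, such that changing the digit $c_j$ from $0$ to $1$ increases $t_c$ by an amount in $[\tau_j/2,2\tau_j]$. ◀

**Theorem 1.** Let (1) be strongly observable. For every $R$ there is an integer $b\ge3$ such that the following holds for every $K\ge1$ and all $\rho\le\rho_1(K)$, where $\rho_1(K)>0$. Let $x,\bar x$ be $K\varepsilon$-solutions in $B_R$ on an interval containing a $\rho$-cube. If

$$|H(x(t_c))-H(\bar x(t_c))|\le K\varepsilon\quad\text{for all }c,$$

then $|x-\bar x|\le\rho^5$ at the last vertex $t_{(1,\dots,1)}$. ◀

Taking $t_c=T-\sum_j(1-c_j)\tau_j$, we obtain for any two solutions in $B_R$ on $[0,T]$

$$|x(T)-\bar x(T)|\le C_{R,T}\max_{[0,T]}|H(x)-H(\bar x)|^{5/\ell}.$$

## IV. Global strong observability and symmetries

**Definition 3.** System (1) is *globally strongly observable* if, for every $T>0$ and all solutions $x,x_1,x_2,\dots$ on $[0,T]$,

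$$H(x_j)\to H(x)\text{ in measure}\quad\Longrightarrow\quad x_j(T)\to x(T).\qquad◀$$

This implies strong observability. It also prevents solutions near infinity from imitating the output of a fixed solution. That additional requirement can be checked with a set-valued variant of the asymptotic symmetries of [1].

**Definition 4.** Let $A,B$ be diagonal matrices with nonnegative entries, such that every state $x_i$ with $A_{ii}=0$ is one of the outputs. The group

$$\Psi_{\mathfrak p}(t,x,y)=(e^{\mathfrak p}t,\ e^{-\mathfrak pA}x,\ e^{-\mathfrak pB}y)$$

is a *contracting asymptotic symmetry* of (1) if there is a limit system $(\mathcal F_\infty,H_\infty)$, satisfying Assumption A, such that

$$e^{-\mathfrak p}e^{-\mathfrak pA}\mathcal F(e^{\mathfrak pA}x)\subset\mathcal F_\infty(x)+B_{o(1)},\qquad e^{-\mathfrak pB}H(e^{\mathfrak pA}x)\to H_\infty(x)\tag{4}$$

uniformly on balls as $\mathfrak p\to+\infty$. ◀

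**Proposition 2.** A strongly observable system which has a contracting asymptotic symmetry with a strongly observable limit is globally strongly observable. ◀

**Example 1 (cont'd).** Suppose that, for some continuous $\gamma$ and all $d\in D$,

$$|\varphi(x,d)|\le\gamma(x_1)\Big(1+\sum_{i=2}^n|x_i|^{n/(i-1)}\Big).\tag{5}$$

Such exponents are familiar from [21]. Take $A=\operatorname{diag}(0,1,\dots,n-1)$ and $B=0$. Then (4) holds with the limit chain $\dot x_n=\psi(x)d$, $|d|\le1$, where $\psi$ is any analytic majorant of the right side of (5). Hence (2) is globally strongly observable. This covers both running examples of [1], as well as $n=3$, $\varphi=-x_2^3+d$.

In contrast, take $n=3$, $\varphi=-x_2^5+d$ and $D=[-1,1]$. Let $u\not\equiv0$ solve $\ddot u=-u^5$. It is periodic with zero mean, so it has a periodic primitive $U$. The curves

$$\big(\lambda^{-1}U(\lambda^2t),\ \lambda u(\lambda^2t),\ \lambda^3\dot u(\lambda^2t)\big)$$

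are solutions. As $\lambda\to\infty$ they tend to infinity, while their outputs tend to that of the zero solution. This system is strongly observable, but not globally so. Its scaling symmetry gives the output a negative weight.

## V. Exact and robust observers

### A. Sliding-mode observers

**Definition 5.** An *SLO of order $n_o$* is a system

$$\dot w\in G(w,\tanh\tilde y),\qquad w\in\mathcal W,\qquad \hat x=X(w),$$

where $\tanh$ acts componentwise and:

- $\mathcal W\subset\mathbb R^{n_o}$ is closed and $X$ is continuous;
- $G$ is upper semicontinuous on $\mathcal W\times[-1,1]^p$, with compact convex values;
- every set $G(w,u)$ contains a vector $v$ with $\operatorname{dist}(w+sv,\mathcal W)=o(s)$ as $s\downarrow0$. ◀

The second condition is the usual Filippov regularity. By the third and the viability theorem [18], local solutions exist from every state for step inputs. By the convergence theorem they exist for all measurable inputs. Thus every solution can be continued while it stays bounded, whatever the future measurements. Our statements concern *all* solutions of the observer.

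Replacing $H$ by $\tanh H$ and $\tilde y$ by $\tanh\tilde y$ preserves Assumption A, Definitions 1 and 3, and noise bounds. In the constructions we therefore assume $\tilde y\in[-1,1]^p$.

### B. Semiglobal observers

Let (1) be strongly observable. Fix $N,T>0$, put $R=N+2$, and take $M,L,b$ from Section III. The observer consists of a sampler, an estimate $\hat x\in B_R$ and a gain $\rho\in[0,\rho_0]$.

Put $K_0=18+6LM$. Call a point $\mathsf x$ *compatible* with the data $(\rho,z,a)$, where $z_c\in[-1,1]^p$ and $a_c\in[0,1]$, if there are a solution $x$ in $B_N$ on $[-\rho^4,0]$ and a $\rho$-cube in $[-\rho^5,0]$ such that

$$x(0)=\mathsf x,\qquad |z_c-H(x(t_c))|+|a_c-e^{t_c}|\le K_0\varepsilon\quad\text{for all }c.$$

Thus $z_c$ records a sample and $a_c$ records its age.

**Proposition 3.** There are $C,\rho_2>0$ and a smooth map $\Gamma(\rho,z,a)\in B_N$, defined for $0<\rho\le\rho_2$, such that $|\Gamma(\rho,z,a)-\mathsf x|\le C\rho^5$ for every compatible $\mathsf x$. ◀

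Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\tau_j$ and $\varepsilon$ evaluated at the current $\rho$, define the gates

$$g_c=\chi\big(\rho^5\|\theta-\theta_c(\rho)\|/\varepsilon\big),\qquad \theta_c(\rho)=\rho^{-5}\sum_{j=1}^kc_j\tau_j.$$

For $\rho>0$ the sampler, with $\theta\in\mathbb R/\mathbb Z$ and $\xi\in B_R$, is

$$\begin{aligned}
\dot\theta&=\rho^{-5},\\
\dot z_c&=\varepsilon^{-2}g_c\,(\tilde y-z_c),\\
\dot a_c&=-a_c+\varepsilon^{-2}g_c\,(1-a_c),\\
\dot\xi&=\varepsilon^{-2}\chi\big(16\|\theta-\tfrac12\|\big)\big(\Gamma(\rho,z,a)-\xi\big).
\end{aligned}\tag{6}$$

**Proposition 4.** For each $\kappa>0$ there is $\rho_3>0$ with the following property. Suppose that $\rho(\cdot)$ is $\kappa$-Lipschitz and $0<\rho(t)\le\rho_3$. Suppose also that on $[t-\rho(t),t]$ the solution $x$ stays in $B_N$ and the noise is at most $\varepsilon(\rho(t))$. Then every solution of (6) satisfies $|\xi(t)-x(t)|\le\rho(t)^4$. ◀

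When $\rho$ is too small for the actual noise, $\xi$ may be arbitrary. We therefore let $\hat x$ follow $\xi$ only through approximate solutions of (1), and we raise $\rho$ when it cannot keep up:

$$\dot{\hat x}\in\operatorname*{argmax}_{v\in\mathcal F(\hat x)+B_{\Lambda\rho}}\langle\xi-\hat x,v\rangle-(M+P)(|\hat x|-N-1)_+\frac{\hat x}{|\hat x|},\tag{7}$$

$$\dot\rho\in\kappa\operatorname{Sgn}\big(|\xi-\hat x|+h(\hat x,\tilde y)-\rho^2\big),\qquad h(\hat x,\tilde y)=|\tilde y-H(\hat x)|+(|\hat x|-N)_+.\tag{8}$$

The last term of (7) keeps $\hat x$ in $B_R$. The parameters are

$$c_0=\frac1{2L+4},\quad \bar\sigma=\sqrt{2R/c_0},\quad \kappa>\max\Big\{2L\bar\sigma,\frac{8\bar\sigma}T\Big\},\quad P=3\kappa\bar\sigma,\quad \Lambda=\frac P{\rho_0},\tag{9}$$

with $\rho_0$ sufficiently small. Two boundary rules complete the definition.

- At $\rho=\rho_0$, we add $[-\kappa,0]$ to the right side of (8).
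- At $\rho=0$, the argmax in (7) is replaced by $\mathcal F(\hat x)$. The right side of (8) is replaced by $\{\kappa\}$ if $h>0$, and by $[-\kappa,\kappa]$ if $h=0$.

Put $\omega=(\cos2\pi\theta,\sin2\pi\theta,z,a,\xi/R)$. The observer state is

$$w=\big(\hat x/R,\ \rho/\rho_0,\ e^{-\rho_0/\rho}\omega\big),\tag{10}$$

with last block zero at $\rho=0$. It ranges in a compact set $\mathcal W_0\subset\mathbb R^{n_*}$, where

$$n_*=2n+3+(p+1)4^n.$$

The set $\mathcal W_0$ depends only on $n$ and $p$. The sliding set is $\{\rho=0\}$.

**Theorem 2.** Under Assumption A the following are equivalent.

1. System (1) is strongly observable.
2. For all $N,T>0$, some map recovers $x(T)$ from $y|_{[0,T]}$ for all solutions in $B_N$.
3. For all $N,T>0$ there are an SLO of order $n_*$ and $C,\beta,\nu_0>0$ with the following property. For every solution $x$ in $B_N$ on an interval $[0,T']$ with $T'\ge T$, every measurement with noise $\nu\le\nu_0$, and every initial state of the observer,

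$$|\hat x(t)-x(t)|\le C\nu^\beta,\qquad T\le t\le T'.\tag{11}$$

When these hold, (6)–(10) is such an observer, with $\beta=\ell^{-2}$. ◀

**Remark 1.** The observer does not know $\nu$. For $\nu=0$ it gives $\hat x(t)=x(t)$ at every $t\ge T$, for every disturbance with values in $D$. The theorem applies to Examples 1 and 2, and to Example 3 with $D=[1,2]$.

### C. Global observers

Let (1) be globally strongly observable and fix $T>0$. We use two copies of the semiglobal observer in turn, on increasing balls. Choose a continuous increasing function $S$ and times $T_i>0$, $i=0,1,\dots$, such that

$$S(\mu)\ge\max_{B_\mu\times D}|F|+\frac{2(1+\mu^2)}T,\qquad 3T_i\le\min\Big\{\frac T8,\frac1{12S(i+1)}\Big\}.\tag{12}$$

*Module $i$* consists of the observer (6)–(10) for the ball $B_{i+1}$ and the time $T_i$, together with a filter with state $\lambda\in[0,1]$:

$$\dot\lambda=\gamma_i(\varpi-\lambda),\qquad \varpi=\min\{1,\ \rho+|\tilde y-H(\hat x)|+(|\hat x|-i+3)_+\}.\tag{13}$$

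Its outputs are its estimate $\hat x^{(i)}$ and the alarm $\varsigma_i=\min\{1,(\lambda/\bar\lambda_i-1)_+\}$. The constants $\gamma_i,\bar\lambda_i>0$ are chosen in the Appendix. All modules have the state space $\mathcal W_0\times[0,1]$. Let $G_i$ denote their right sides.

Let $\phi_i\ge0$ be continuous, supported in $(i-1,i+1)$ and equal to $1$ on $[i-\frac34,i+\frac34]$. Let $(\psi_i)$ be a continuous partition of unity on $[0,\infty)$, with $\psi_i$ supported in $[i-\frac23,i+\frac23]$. The global observer, with $\mu\ge0$, is

$$\begin{aligned}
\dot w^{\rm e}&\in\sum_{i\text{ even}}\phi_i(\mu)G_i(w^{\rm e},\tilde y),&\qquad
\dot w^{\rm o}&\in\sum_{i\text{ odd}}\phi_i(\mu)G_i(w^{\rm o},\tilde y),\\
\dot\mu&=S(\mu)\sum_i\psi_i(\mu)\varsigma_i,&
\hat x&=\sum_i\psi_i(\mu)\hat x^{(i)}.
\end{aligned}\tag{14}$$

The outputs of module $i$ are evaluated on the copy with the parity of $i$.

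**Theorem 3.** Under Assumption A the following are equivalent.

1. System (1) is globally strongly observable.
2. For each $T>0$ there is a map $\mathcal E$ on measurable signals on $[0,T]$ such that $\mathcal E(\tilde y_j)\to x(T)$ whenever $\tilde y_j$ converges in measure to the output of a solution $x$.
3. For each $T>0$ there is a single SLO of order $2n_*+3$ with the following property. For every $N$ there are $C,\beta,\nu_0>0$ such that, if $x$ stays in $B_N$ on $[0,T']$ with $T'\ge T$, $|w(0)|\le N$ and $\nu\le\nu_0$, then (11) holds and $w$ stays in a compact set depending only on $N$.

When these hold, (14) is such an observer. In particular, without noise and for all initial states, $\hat x(t)=x(t)$ at every $t\ge T$ at which the solution exists. ◀

**Example 1 (cont'd).** Every chain (2) satisfying Assumption A and (5) has such an observer. For the running examples of [1], exactness under disturbances thus holds along unbounded solutions, with a settling time independent of the initial states. For $n=3$ and $\varphi=-x_2^5+d$, semiglobal SLOs exist. However, no estimator of any kind is both globally exact and continuous with respect to noise at the zero solution.

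**Remark 2.** The designs of [1] are explicit and of low order. They also admit smooth, time-varying and merely detectable systems, which are not covered here. Our map $\Gamma$ is not given in closed form, and $\beta$ is not claimed to be optimal. In Theorem 3 the admissible noise depends on the ball containing the solution.

## VI. Conclusions

Under Assumption A, the exactness and robustness of sliding-mode observers require no special structure. If the output determines the state in arbitrarily short time, a finite-dimensional time-invariant SLO reconstructs it on any given ball, with Hölder accuracy under small noise. If that dependence is continuous in measure, one SLO serves all solutions. The smallest possible order and the best accuracy exponent remain open.

## Appendix: Proofs of the main results

### Proof of Proposition 1

Strong observability excludes a constant $H$. By analyticity, $\dim Z_0\le2n-1$. It suffices to show that the dimension of $Z_j\setminus\Delta$ drops at each step while this set is nonempty.

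Suppose that $Z_j\setminus\Delta$ and $Z_{j+1}\setminus\Delta$ have the same dimension $r\ge0$. By (S1), choose subanalytic maps $d,\bar d:Z_{j+1}\setminus\Delta\to D$ such that

$$v(q)=\big(F(x,d(q)),F(\bar x,\bar d(q))\big)\quad\text{satisfies}\quad(q,0,v(q))\in E_j.$$

Apply (S2), and take an $r$-dimensional stratum $S\subset Z_{j+1}\setminus\Delta$. The frontiers of the strata of $Z_j\setminus\Delta$ have dimension less than $r$, and $\Delta$ is closed. Hence $Z_j$ coincides with $S$ near some point of $S$.

Limits of secants of a $C^1$ submanifold are tangent to it. Near that point, $v$ is therefore a $C^1$ vector field tangent to $S$ (zero if $r=0$). An integral curve lies in $Z_0\setminus\Delta$ and gives two distinct solutions with the same output, a contradiction. ∎

### Proof of Theorem 1

Let $q=(x,\bar x)$ be a pair of $\eta$-solutions in $B_R$, and put $\delta_j(t)=\operatorname{dist}(q(t),Z_j)$. By (S3), there are $C$ and $\alpha\in(0,1]$ such that

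$$\delta_0\le C|H(x)-H(\bar x)|^\alpha\tag{15}$$

and, for $j<k$ and $(q',\tau,v)\in E_j$,

$$\operatorname{dist}(q',Z_{j+1})\le C\big(\tau+\operatorname{dist}(v,\mathbf F(q'))\big)^\alpha.\tag{16}$$

We claim that, for $0<\tau=t'-t\le1$,

$$\delta_{j+1}(t')\le Cs^\alpha,\qquad s:=\tau+\eta+\frac{\delta_j(t)+\delta_j(t')}\tau.\tag{17}$$

Since $\delta_{j+1}$ is bounded, we may assume $s\le1$. Let $q_1,q_2\in Z_j$ be nearest to $q(t),q(t')$, and put $v=(q_2-q_1)/\tau$. Then $|v|\le4M$, so $(q_2,\tau,v)\in E_j$.

By convexity, the mean velocity of $q$ on $[t,t']$ is within $C(\tau+\eta)$ of $\mathbf F(q(t'))$. Thus $\operatorname{dist}(v,\mathbf F(q_2))\le Cs$. Now (16) and $|q(t')-q_2|\le s$ give (17).

Choose $b\ge3$ with $b\alpha>2$, and let $\rho$ be small enough that $\eta=K\varepsilon\le\tau_k$. We prove by induction on $j$ that $\delta_j\le\tau_{k-j}^2$ at all vertices whose last $j$ digits equal $1$.

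For $j=0$, (15) gives $\delta_0\le CK^\alpha\tau_k^{b\alpha}\le\tau_k^2$ for small $\rho$. For the induction step, apply (17) along the edges in direction $i=k-j$. There $s\le7\tau_i$, so for small $\rho$

$$\delta_{j+1}\le C\tau_{i-1}^{b\alpha}\le\tau_{i-1}^2.$$

At the last vertex $\delta_k\le\rho^6$. By Proposition 1, $|x-\bar x|=\sqrt2\,\delta_k\le\rho^5$ there. ∎

### Proof of Proposition 2

Let $y_j=H(x_j)\to y=H(x)$ in measure on $[0,T]$. We pass to subsequences freely, since it suffices to prove convergence along a subsequence of any subsequence.

Suppose first that $\min_t|x_j(t)|\le N$ for all $j$, with $N\ge\max|x|$. Let $I_j\subset[0,T]$ be the maximal interval around a minimizer on which $|x_j|\le N+1$. On these intervals the $x_j$ are equi-Lipschitz, so their lengths are bounded below. A limit of $x_j|_{I_j}$ is a solution with output $y$, hence equals $x$. Thus $\max_{I_j}|x_j-x|\to0$. It follows that $I_j=[0,T]$ for large $j$, and $x_j(T)\to x(T)$.

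It remains to exclude $\min_t|x_j(t)|\to\infty$. The functions $f_j=\min\{1,|y_j-y|\}$, extended by zero, tend to $0$ in $L^1$. By the weak-type Hardy–Littlewood inequality, there are $t_j\in[T/3,2T/3]$ such that the averages of $f_j$ over intervals centered at $t_j$ tend to $0$, uniformly in their length. In particular $f_j(t_j)\to0$. We may assume $t_j\to t_*$.

Let $\Pi$ be the orthogonal projection onto $\ker A$. The components of $\Pi x$ are outputs, so $\Pi x_j(t_j)$ is bounded. We can therefore choose $\mathfrak p_j\to\infty$ with $|e^{-\mathfrak p_jA}(I-\Pi)x_j(t_j)|=1$. Put

$$u_j(s)=e^{-\mathfrak p_jA}x_j(t_j+e^{-\mathfrak p_j}s),\qquad \bar u_j(s)=e^{-\mathfrak p_jA}x(t_j+e^{-\mathfrak p_j}s).$$

By (4), both sequences are bounded and equi-Lipschitz on a fixed interval around $0$. They converge there to solutions $u$ and $\bar u\equiv\Pi x(t_*)$ of the limit system.

By the choice of $t_j$, and because $e^{-\mathfrak p_jB}$ has norm at most $1$, the difference of the rescaled outputs tends to $0$ in measure. Hence $H_\infty(u)=H_\infty(\bar u)$. But $|(I-\Pi)u(0)|=1$ and $(I-\Pi)\bar u=0$. This contradicts strong observability of the limit. ∎

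### Proof of Proposition 3

Cover the data space by relatively open sets $U$ so small that any two points $(\rho,z,a)$ and $(\bar\rho,\bar z,\bar a)$ of $U$ satisfy

$$\bar\rho\ge\rho/2,\qquad \varepsilon(\bar\rho)\le2\varepsilon(\rho),\qquad |z_c-\bar z_c|+|a_c-\bar a_c|\le\varepsilon(\rho).$$

Suppose that both points have compatible states, given by $(x,t_c)$ and $(\bar x,\bar t_c)$. For small $\rho_2$, both solutions are defined on $[-\rho^5,0]$. Comparing ages gives $|t_c-\bar t_c|\le2(3K_0+1)\varepsilon(\rho)$. Comparing samples then gives

$$|H(x(t_c))-H(\bar x(t_c))|\le(3K_0+1)(1+2LM)\,\varepsilon(\rho).$$

Theorem 1 and the speed bound yield $|x(0)-\bar x(0)|\le(1+2M)\rho^5$.

For each $U$, choose a state $\mathsf x_U$ compatible with some point of $U$, or $\mathsf x_U=0$ if there is none. Put $\Gamma=\sum_U\pi_U\mathsf x_U$, where $(\pi_U)$ is a smooth locally finite partition of unity subordinate to the cover. Convexity of balls gives the claim. ∎

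### Proof of Proposition 4

Write $\bar\rho=\rho(t)$, $\bar\varepsilon=\varepsilon(\bar\rho)$ and $J=[t-4\bar\rho^5,t]$. All $o(1)$ terms are uniform as $\rho_3\to0$.

On $J$ we have $\rho=\bar\rho(1+o(1))$. Lift $\theta$ to $\mathbb R$. Since $\theta_c$ is a polynomial in $\rho$, the function $\vartheta_c=\theta-\theta_c(\rho)$ has derivative $\bar\rho^{-5}(1+o(1))$. Moreover $\theta_c=o(1)$, and $\theta$ increases by more than $3$ on $J$.

Consider a time $s\in J$ and an integer $l$ such that $|\theta(s)-l-\frac12|\le\frac18$ and $l-\frac14\in\theta(J)$. Define $t_c$ by $\vartheta_c(t_c)=l$. Changing $c_j$ from $0$ to $1$ lowers $\vartheta_c$ by $\rho^{-5}\tau_j$, so it increases $t_c$ by $\tau_j(\bar\rho)(1+o(1))$. Hence $(t_c-s)$ is a $\rho(s)$-cube in $[-\rho(s)^5,0]$.

In this cycle, $g_c$ vanishes outside $[t_c-3\bar\varepsilon,t_c+3\bar\varepsilon]$ and equals $1$ within $\bar\varepsilon/2$ of $t_c$. Thus $\int\varepsilon^{-2}g_c\ge1/(2\bar\varepsilon)$. After the gate closes, $z_c$ is an average of measurements taken in that window and of its earlier value. The earlier value has weight at most $e^{-1/(2\bar\varepsilon)}$. Therefore

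$$|z_c(s)-H(x(t_c))|\le(2+3LM)\bar\varepsilon.$$

Similarly, $\frac{d}{dt}(1-a_c)\le1-\varepsilon^{-2}g_c(1-a_c)$ gives $0\le1-a_c\le7\bar\varepsilon$ at time $t_c+3\bar\varepsilon$. Afterwards $\dot a_c=-a_c$, so $|a_c(s)-e^{t_c-s}|\le7\bar\varepsilon$.

It follows that $x(s)$ is compatible with the data at time $s$. By Proposition 3, $\Gamma$ is then within $C\bar\rho^5$ of $x(t)$.

The interval $\theta(J)$ contains a full cycle $[l-\frac14,l+\frac34]$. From the start of this cycle until $t$, the last estimate holds whenever the gate of $\xi$ is open. During the cycle, the weight of the earlier value of $\xi$ falls below $\exp(-\bar\rho^5/(16\bar\varepsilon^2))=o(\bar\rho^5)$. Hence $|\xi(t)-x(t)|\le C\bar\rho^5\le\bar\rho^4$. ∎

### Proof of Theorem 2

Taking $\nu=0$ shows that 3 implies 2. If 2 holds, two solutions with the same output on an interval agree at all its points after the first, hence everywhere on it. So 2 implies 1. We now assume 1 and prove 3.

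*Step 1: (6)–(10) is an SLO.* The right sides of (7) and (8) have compact convex values. They are upper semicontinuous, also at $\rho=0$. Indeed, the argmax lies in $\mathcal F(\hat x)+B_{\Lambda\rho}$, and $\dot\rho=\kappa$ near any point with $\rho=0$ and $h>0$.

The derivative of the last block of (10) is

$$e^{-\rho_0/\rho}\big(\rho_0\rho^{-2}\dot\rho\,\omega+\dot\omega\big).$$

It is affine in $\dot\rho$. It tends uniformly to $0$ as $\rho\to0$, since $|\dot\omega|$ is bounded by a power of $1/\rho$. We set it to $0$ at $\rho=0$.

For tangency, note that (6) leaves the range of $\omega$ invariant, and that (7) does not point outward on $|\hat x|=R$. At $\rho=\rho_0$ a velocity $\dot\rho\le0$ is available. At $\rho=0$ the velocity $\dot\rho=\kappa$ is available, and it is tangent because $e^{-\rho_0/\rho}=o(\rho)$.

Along solutions $\rho$ is $\kappa$-Lipschitz, since $\dot\rho=0$ a.e. on $\{\rho=\rho_0\}$.

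*Step 2: decrease above the noise level.* Take $\rho_0\le\min\{\rho_2,\rho_3,T/4,1/4\}$. Let $r\in(0,\rho_0/2)$ satisfy $\nu\le\varepsilon(r)$. Define

$$e=|\hat x-x|,\qquad \sigma=\sqrt{e/c_0}\le\bar\sigma,\qquad V=\max\{\rho,\,2\sigma-\rho\}.$$

Then $\max\{\rho,\sigma\}\le V\le2\bar\sigma$. The function $V$ is continuous, and it is locally Lipschitz where $\rho>0$. We claim that

$$\dot V\le-\kappa/2\quad\text{a.e. on }\{t\ge T/4:\rho(t)>r\}.\tag{18}$$

On this set $\nu\le\rho^4$, and $|\xi-x|\le\rho^4$ by Proposition 4. Hence

$$e-\rho^4\le|\xi-\hat x|+h\le(L+2)e+2\rho^4.$$

By (8),

$$\sigma\le\rho\ \Rightarrow\ \dot\rho\le-\kappa,\qquad\quad e\ge2\rho^2,\ \rho<\rho_0\ \Rightarrow\ \dot\rho=\kappa.\tag{19}$$

Where $\sigma\le\rho$ we have $V=\rho$, and (18) follows.

Suppose that $\sigma>\rho$, that is, $e>c_0\rho^2$. For small $\rho_0$, the unit vectors $u=(\xi-\hat x)/|\xi-\hat x|$ and $u_*=(x-\hat x)/e$ are defined, and

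$$|u-u_*|\le2\rho^4/e\le2\rho^2/c_0.$$

A maximizer in (7) has the form $v+\Lambda\rho u$, where $v$ maximizes $\langle u,\cdot\rangle$ on $\mathcal F(\hat x)$. Consequently

$$\langle u,\dot x-v\rangle\le\langle u,F(x,d)-F(\hat x,d)\rangle\le Le.$$

The last term of (7) does not increase $e$, because $x\in B_N$. For small $\rho_0$ we obtain

$$\dot e\le Le-\Lambda\rho+\frac{2\rho^2}{c_0}(2M+\Lambda\rho)\le Le-\tfrac34\Lambda\rho.$$

Since $2\dot\sigma=\dot e/(c_0\sigma)$ and $L\sigma\le\kappa/2$,

$$\dot V\le\frac\kappa2-\frac{3\Lambda\rho}{4c_0\sigma}-\dot\rho.$$

If $e\ge2\rho^2$ and $\rho<\rho_0$, then (19) gives (18). Otherwise, either $\sigma<\rho\sqrt{2/c_0}$ or $\Lambda\rho=P$. In both cases (9) gives $3\Lambda\rho/(4c_0\sigma)\ge2\kappa$, and (18) follows from $\dot\rho\ge-\kappa$.

*Step 3: accuracy below the noise level.* The observer is now fixed. The function $h_0(s)=h(\hat x(s),H(x(s)))$ has a Lipschitz constant $L_1$ independent of the solution and the noise. Put $K_1=\max\{2\Lambda,\,2+3L_1/\kappa\}$ and define $\varrho$ by

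$$\varepsilon(\varrho)=K_1r.$$

Let $r$ be so small that $\max\{r,3r/\kappa\}\le\varrho\le\min\{\rho_1(1),T/4,1/2\}$. We claim that

$$t\ge T/2,\ \rho(t)\le r\quad\Longrightarrow\quad e(t)\le C\varrho.\tag{20}$$

Let $I=[t-\varrho,t]$.

Suppose first that $\rho\le2r$ on $I$. If $h_0>K_1r$ at some point of $I$, then $h_0>2r$ on a subinterval of $I$ of length $3r/\kappa$. There $h>2r-\nu\ge r\ge\rho^2$, so $\dot\rho=\kappa$ a.e. Then $\rho$ increases by $3r$, which is impossible.

Hence $h_0\le K_1r<1$ on $I$. In particular $|\hat x|\le N+1$, so $\hat x$ is a $2\Lambda r$-solution on $I$. Its output is within $\varepsilon(\varrho)$ of that of $x$. Theorem 1, applied with $K=1$ to a $\varrho$-cube ending at $t$, gives $e(t)\le\varrho^5$.

Suppose instead that $\rho>2r$ somewhere in $I$. Since $\rho(t)\le r$, we have $r<\rho<2r$ and $\dot\rho<0$ on a subset of $I$ of positive measure. By (19), $e\le8r^2$ at some point of $I$. As $e$ is $(3M+2P)$-Lipschitz, (20) follows.

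*Step 4: conclusion.* Let $t\ge T$. Because $\kappa T/4>2\bar\sigma$, (18) excludes $\rho>r$ on all of $[T/2,t]$. Let $t'$ be the last time in this interval with $\rho(t')\le r$. By (18) and (20),

$$V(t)\le V(t')\le C\sqrt\varrho.$$

For small $\nu>0$ take $r=\nu^{1/\ell}$. For $\nu=0$ let $r\downarrow0$. In both cases

$$\rho(t)^2+|\hat x(t)-x(t)|\le C\nu^{1/\ell^2},\qquad t\ge T.\tag{21}$$

∎

### Proof of Theorem 3

*3 implies 2.* Fix an initial observer state. Let $\mathcal E(\tilde y)$ be the value $\hat x(T)$ of some observer solution on $[0,T]$, or $0$ if there is none. Let $\tilde y_j\to H(x)$ in measure.

All observer solutions driven by $H(x)$ lie in a compact set $\mathcal K$. Stop those driven by $\tilde y_j$ when they reach distance $1$ from $\mathcal K$. They are equi-Lipschitz. By the convergence theorem, their limits are solutions driven by $H(x)$ up to the limiting stopping time. Hence no stopping occurs for large $j$, and $\mathcal E(\tilde y_j)\to x(T)$.

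*2 implies 1.* Constant sequences show that $\mathcal E(H(x_j))=x_j(T)$ for every solution $x_j$. Definition 3 follows.

*1 implies 3.* We proceed in two steps.

*Step 1: the modules.* Call module $i$ *ready* at time $t$ if it has evolved according to $G_i$ on $[t-3T_i,t]$, from any state. We choose $\gamma_i,\bar\lambda_i,\nu_i>0$ so that a ready module with noise $\nu\le\nu_i$ satisfies:

- (a) if $|x(t)|\le i$, then $|\hat x^{(i)}(t)-x(t)|\le C_i\nu^{\beta_i}$;
- (b) if $|x(t)|\ge i-2$, then $\varsigma_i(t)=1$;
- (c) if $|x(t)|\le i-4$, then $\varsigma_i(t)=0$.

If $|x(t)|\le i$, then by (12) the solution moves by at most $1/12$ on $[t-3T_i,t]$. Thus (21) holds on $[t-2T_i,t]$, which gives (a).

Next, there is $\delta>0$ such that, for every solution $x$, however large,

$$\nu\le\delta\ \text{ and }\ \int_{t-T_i}^t\varpi\le\delta\quad\Longrightarrow\quad|x(t)|<i-2.\tag{22}$$

Otherwise, take counterexamples $(x_j,\hat x_j,\rho_j)$ with $\delta_j\to0$, shifted to $[0,T_i]$. The functions $\hat x_j$ and $\rho_j$ are bounded and equi-Lipschitz. By (13), along a subsequence $\rho_j\to0$ and $\hat x_j\to\bar x$ uniformly, with $|\bar x|\le i-3$.

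The last term of (7) then vanishes for large $j$, so $\bar x$ is a solution of (1). Again by (13), $H(x_j)\to H(\bar x)$ in measure. Global strong observability gives $x_j(T_i)\to\bar x(T_i)$, which contradicts $|x_j(T_i)|\ge i-2$.

Put $\bar\lambda_i=\frac12\gamma_i\delta e^{-\gamma_iT_i}$. Since

$$\lambda(t)\ge\gamma_ie^{-\gamma_iT_i}\int_{t-T_i}^t\varpi,$$

(22) gives (b). In case (c), (21) gives $\varpi\le C\nu^{\beta_i/2}$ on $[t-2T_i,t]$. Hence

$$\lambda(t)\le e^{-2\gamma_iT_i}+C\nu^{\beta_i/2}.$$

This is at most $\bar\lambda_i$ if we first choose $\gamma_i$ large and then $\nu_i\le\min\{\delta,1\}$ small.

*Step 2: the interconnection.* In each of the first two sums in (14), at most one term is nonzero. The conditions of Definition 5 are preserved by products and by multiplication with continuous nonnegative functions. Thus (14) is an SLO of order $2n_*+3$.

Call module $i$ *active* at $t$ if $\psi_i(\mu(t))>0$. The variable $\mu$ is nondecreasing and $\dot\mu\le S(\mu)$. By (12), if module $i$ is active at $t$, then

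$$i-\tfrac34\le\mu\le i+\tfrac23\quad\text{on }[\max\{0,t-3T_i\},t].$$

Therefore an active module is ready whenever $t\ge T/8$ or $i>\mu(0)+\frac34$.

We may take $N$ to be an integer. Let $|x|\le N$, $\mu(0)\le N$ and $\nu\le\min_{i\le N+6}\nu_i$. If $\mu\in[N+5,N+6]$, all active modules are ready and fall under (c), so $\dot\mu=0$. Hence $\mu\le N+5$, and the observer stays in a compact set.

Now let $t\ge T/8$. If $|x(t)|\ge\mu(t)-1$, all active modules fall under (b), so $\dot\mu=S(\mu)$. Then $\arctan\mu$ increases at rate at least $2/T$, which cannot continue for a time $\pi T/4$. Since $\frac18+\frac\pi4<1$, we have $|x|<\mu-1$ at some time in $[T/8,T]$.

From that time on $|x|\le\mu-1$. Indeed, whenever $\mu-1<|x|<\mu$, we have $\dot\mu=S(\mu)\ge|\dot x|$.

Thus for $t\ge T$ every active module is ready and falls under (a). Since $\hat x$ is a convex combination of their estimates, (11) holds with $C=\max_{i\le N+6}C_i$ and $\beta=\min_{i\le N+6}\beta_i$.

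For $\nu=0$ this applies with every $N$, hence on every compact part of the interval of existence of any solution. ∎
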